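# One Revenue Bound Shows That Paying Creators Can Increase AI Displacement

Claude

*Autonomous unpublished manuscript*

**Abstract**

Luo, Manzoor, Yang, and Yao (2026) study a Hotelling platform that sells two creators' content alongside an AI trained on it. They show that sharing AI revenue with the creators lowers both creators' sales and eliminates those of the low-quality creator, although the AI's quality and price do not change. We give a simpler proof of this result, including their full description of equilibrium with and without compensation. The proof rests on one observation: a consumer who does not buy from a creator pays at most the value of the fully trained AI. This holds at all prices and whatever the creators decide, so there is no need to solve for demand region by region or to solve the market without AI. We keep the original main specification, equilibrium selection rules, and bounds on base AI quality and participation costs. The original additional restriction that the quality ratio be below $1+\sqrt2$ is not needed for this result.

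*Keywords:* Generative AI; Platform Pricing; Training Data; Hotelling Model

## 1 Introduction

A platform that trains AI on its creators' work competes with suppliers whom it needs to keep. Luo et al. (2026), henceforth LMYY, ask what happens when it pays them for their data. In their two-creator model, an unpaid creator stays only if her sales cover her cost, so the platform protects those sales. A paid creator can live on AI revenue, so the platform withdraws the protection. Compensation therefore increases displacement.

The difficulty in proving this lies away from the equilibrium prices. A price change may lead a creator to leave or to withhold her data, which changes the AI's value and the form of demand. Under compensation, the creators' game may even have no pure equilibrium. LMYY meet this difficulty by classifying outcomes. They solve the market without AI, derive a four-region demand system, maximize a piecewise quadratic profit function, and bound profit separately when data are withheld. Their argument draws on eleven auxiliary lemmas, several of which also serve their extensions.

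We show that the classification can be avoided. Credit the platform with the value of the fully trained AI for every consumer who does not buy from a creator. This never understates revenue, and what remains is a problem in the price and sales of human content alone. With compensation, a human sale improves on the credit only at prices at which the low-quality creator has no buyers, and the optimum is the peak of one parabola. Without compensation, each sale needed to retain the creators is a loss relative to the credit. One price minimizes both the number of these sales and the loss on each.

Two short lemmas and these two arguments give LMYY's main theorem, by which we mean their Propositions 2 and 3 and Corollaries 1–3. We obtain existence, all equilibrium prices, demands and payoffs, and the comparison between regimes. As in LMYY, the untrained AI cannot earn revenue, participation costs are bounded, indifferent creators stay, and creators coordinate on a Pareto dominant equilibrium. We do not use their separate bound on the quality ratio.

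For completeness, we also derive their welfare comparison. We then apply the same two lemmas to the pricing problems behind their extensions, which shows that the savings do not come from specializing the model.

### 1.1 Related Work

The model and its economic conclusions are due to LMYY, whose proof is the only earlier one we know. We keep their outline of bounding profit and then checking the creators' choices at the maximizing prices. We also reuse, and prove again, four of their observations:

- A rival's exit cannot reduce an uncompensated creator's sales (their Lemma B.1(a)).
- A lone contributor and the AI cannot both sell (Lemma B.4(a)).
- Demand is simple when the AI is priced at its full value (Lemma B.6(a)).
- At the optimal prices under compensation, joint contribution is Pareto dominant (Lemma B.6(b)).

Willingness-to-pay bounds also appear inside several of their cases. Our contribution is to use one such bound for all prices and creator decisions at once, and to see that it already determines the optimum.

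The approach is related to opaque selling (Fay and Xie 2008, Anderson and Celik 2020, Balestrieri et al. 2021). On a Hotelling line with linear transport costs, an even lottery over the two goods has the same value to every consumer, as the fully trained AI does here. Composing two decreasing best replies to find a pure equilibrium is a standard device (see Vives 1990). Achim (2026), Chaimanowong (2026), and Dai et al. (2026) study payment for training data in other models. The only result we use without proof is that every finite game has a mixed-strategy equilibrium (Nash 1951).

## 2 Model Setup

This section restates LMYY's main specification. We write $y^+=\max\{y,0\}$, and Appendix A collects the other notation.

### 2.1 Consumers

Creators $L$ and $H$ sit at $x_L=0$ and $x_H=1$ and have qualities $0<q_L<q_H<1$. Let $t=q_H+q_L$. Consumers have total mass one, are uniform on $[0,1]$, and buy at most one item. At location $x$, creator $j$'s content gives utility $q_j-P-|x-x_j|$, the AI gives $v(x)-P_{AI}$, and the outside option gives zero. Ties go first to a creator and then to the AI.

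The value $v(x)$ is AI quality net of prompting effort. Let $b\ge0$ be base AI quality (LMYY's $q^{\mathrm{base}}$), and let $z=b+t/2$, so that $z>q_L$. Then

$$
v(x)=\begin{cases}
z & \text{if both creators contribute data},\\
z-q_j/2-|x-x_k| & \text{if $k$ contributes and $j$ does not},\\
b-1 & \text{if neither contributes}.
\end{cases}\tag{1}
$$

In particular, $v\equiv z$ if both contribute, and $v<z$ everywhere otherwise.

**Assumption 1 (Training data dependence).** $b\le1$.

### 2.2 Creators

Let $D_L$, $D_H$, and $D_{AI}$ be the demands, and let $D=D_L+D_H$. A creator who exits supplies neither content nor data and earns zero. A participant pays $\phi q_j$, where $\phi>0$, and receives $\alpha PD_j$, where $0<\alpha<1$.

Under *no compensation* (NC), every participant must contribute data. Under *compensation* (C), a participant chooses whether to contribute, and contributors divide $\alpha P_{AI}D_{AI}$ equally. We write $V_j$ for a participant's total receipts, so her net payoff is $V_j-\phi q_j$. A *profile* is a pure choice by each creator. It is *full* if both participate and contribute.

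### 2.3 Platform

The platform chooses $P,P_{AI}\ge0$ and earns

$$
\pi=\begin{cases}
(1-\alpha)PD+P_{AI}D_{AI} & \text{under NC},\\
(1-\alpha)(PD+P_{AI}D_{AI}) & \text{under C}.
\end{cases}\tag{2}
$$

### 2.4 Timing and Equilibrium

Given the regime, the platform posts prices, the creators move simultaneously, and consumers buy. Two rules select among the creators' equilibria.

**Assumption 2 (Weak participation).** Indifference between staying and leaving is resolved in favor of staying.

**Assumption 3 (Pareto coordination).** If one pure equilibrium satisfying Assumption 2 Pareto dominates all other such equilibria for the creators, it is played.

An *allowed play* at a price pair is a pure Nash equilibrium obeying these rules. If no pure equilibrium satisfies Assumption 2, any mixed equilibrium is allowed. An *equilibrium* specifies an allowed play at every price pair, together with a price pair that maximizes expected profit given those plays.

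**Assumption 4 (Participation cost).** $\phi\le\phi^B\equiv\alpha(3q_L-q_H)t/(16q_L)$.

Since $\phi>0$, this implies $q_H<3q_L$. LMYY further require $q_H/q_L<1+\sqrt2$, which Section 3 does not.

Assumption 4 says that $\alpha P(q_L-P)\ge\phi q_L$ holds at $P=t/4$. Let $p$ be the largest price at which this inequality holds:

$$
p=\frac{q_L+s}{2},\qquad s=\sqrt{q_L^2-4\phi q_L/\alpha}.
$$

Since $0<p(q_L-p)\le q_L^2/4$, we have

$$
\alpha p(q_L-p)=\phi q_L,\qquad \frac t4\le p<q_L,\qquad \phi\le\frac{\alpha q_L}{4}.\tag{3}
$$

## 3 Main Analysis

Assumptions 1–4 hold throughout this section. We state the revenue bound, apply it to each regime, and compare the outcomes. Superscripts $NC$ and $C$ mark equilibrium values.

### 3.1 The Revenue Bound

**Lemma 1 (Revenue bound).** *At every price pair and under every profile,*

$$
D_j\le(q_j-P)^+\qquad\text{and}\qquad P_{AI}D_{AI}\le z(1-D).
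$$

*If $D<1$ and the second bound is an equality, then $P_{AI}=z$ and the profile is full.*

**Lemma 2 (Attaining the bound).** *Let $P_{AI}=z$ and $P\ge t/4$. Under every profile, each participant $j$ sells $(q_j-P)^+$, and $D<1$. The AI sells $1-D$ under the full profile and nothing under any other.*

*Proof.* See Appendix B.1. ∎

Lemma 1 lets us treat $z$ as the opportunity cost of a human sale. Lemma 2 is the only demand formula we need.

### 3.2 Without Compensation (NC)

The first result is LMYY's Proposition 2 and Corollary 1.

**Proposition 1 (Equilibrium under NC).** *An equilibrium exists. In every equilibrium both creators participate, $P^{NC}=p$, $P^{NC}_{AI}=z$, and*

$$
D_L^{NC}=q_L-p,\qquad D_H^{NC}=q_H-p,\qquad D_{AI}^{NC}=1-q_H+s
$$

*are all positive. Receipts are $V_L^{NC}=\phi q_L$ and $V_H^{NC}=\alpha p(q_H-p)>\phi q_H$. Profit is*

$$
\pi^{NC}=z-\bigl[z-(1-\alpha)p\bigr](t-2p).\tag{4}
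$$

*It strictly decreases in $\phi$, and its derivative in $b$ is $D_{AI}^{NC}$.*

*Proof.* See Appendix B.2. ∎

The product in Eq. (4) is the cost of retaining the creators: the loss on one human sale times the number of such sales. Both factors are smallest at $p$. LMYY also report the price gap $P^{NC}_{AI}-b-P^{NC}=(q_H-s)/2$. It lies strictly between $(q_H-q_L)/2$ and $1/2$, since $0\le s<q_L$.

### 3.3 With Compensation (C)

The next three statements are LMYY's Proposition 3 and Corollaries 2 and 3. Let

$$
d=\tfrac12(q_H-z)^+ .
$$

**Proposition 2 (Equilibrium under C).** *An equilibrium exists. In every equilibrium both creators participate and contribute, $P_{AI}^C=z$, and*

$$
D_L^C=0,\qquad D_H^C=d,\qquad D_{AI}^C=1-d,\qquad \pi^C=(1-\alpha)(z+d^2).
$$

1. ***Partial displacement.*** *If $z<q_H$, that is, $b<(q_H-q_L)/2$, then $P^C=(q_H+z)/2$.*
2. ***Full displacement.*** *If $z\ge q_H$, the equilibrium values of $P^C$ are exactly those with $P^C\ge q_H$.*

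*Proof.* See Appendix B.3. ∎

The platform now keeps the same share of every sale. A human sale therefore beats the opportunity cost $z$ only if $P>z$, and at such a price nobody buys from $L$.

**Corollary 1 (Displacement).** *The AI has quality $z$ and price $z$ in both regimes, yet*

$$
D_L^C=0<D_L^{NC},\qquad D_H^C<D_H^{NC},\qquad D_{AI}^C>D_{AI}^{NC}.
$$

**Corollary 2 (Data suppliers).** *Under C, both creators have positive net payoffs, and $V_L^C$ strictly increases in $b$. Under full displacement, $V_L^C=V_H^C=\alpha z/2$.*

*Proof.* See Appendix B.3. ∎

### 3.4 Welfare Analysis

LMYY's Proposition 4 follows by substitution. We include it for completeness, and the calculation is essentially theirs. Total surplus is the sum of profit, creators' net payoffs, and consumer surplus.

**Proposition 3 (Welfare).** *Moving from NC to C has the following effects.*

1. *Each creator's net payoff rises strictly, by an amount strictly increasing in $b$.*
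2. *Consumer surplus falls strictly. The loss strictly increases in $b$ while $z<q_H$. For $z\ge q_H$, consumer surplus under C is zero and the loss is constant.*
3. *Total surplus rises strictly, by an amount strictly increasing in $b$.*

*Proof.* See Appendix B.4. ∎

## 4 Extensions

LMYY also allow a base prompting effort $\kappa_0\ge0$ and transfer rates $\tau_H,\tau_L\in(0,1)$. The three lines of Eq. (1) become $z$, $z-\tau_jq_j-|x-x_k|$, and $b-\kappa_0-1$, where now

$$
z=b-\kappa_0+\tau_Hq_H+\tau_Lq_L .
$$

In this section we assume $z>0$, $b-\kappa_0\le1$, and Assumptions 2–4. The inequality $z>q_L$ may fail, but Lemmas 1 and 2 hold with the same proofs. Nothing in Section 3 depends on what follows.

### 4.1 General Pricing Without Compensation

**Proposition 4 (General pricing under NC).** *Suppose also that $q_H/q_L<1+\sqrt2$ and $z>(1-\alpha)(2p-t/2)$. Then an equilibrium exists, and every equilibrium has the participation, prices, demands, receipts, and profit of Proposition 1, with the new value of $z$.*

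*Proof.* See Appendix B.5. ∎

For $\tau_H=\tau_L=1/2$, this is LMYY's Proposition 5, with the same threshold.

### 4.2 General Pricing With Compensation

Let $z_C=t/2-(1+\sqrt2)(q_H-q_L)/2$.

**Proposition 5 (General pricing under C).** *Over all price pairs and profiles, profit is maximized exactly when the profile is full, $P_{AI}=z$, and*

$$
\begin{cases}
P\ge q_H & \text{if } z\ge q_H,\\
P=(q_H+z)/2 & \text{if } z_C\le z<q_H,\\
P=t/4+z/2 & \text{if } z\le z_C,
\end{cases}
$$

*with both prices optimal at $z=z_C$. If the full profile gives both creators positive net payoffs at these pairs, they are exactly the equilibrium price pairs.*

*Proof.* See Appendix B.5. ∎

This is the optimization carried out in LMYY's Lemmas B.8, B.9, and B.11. We do not rederive the participation thresholds in their extensions.

## 5 Conclusion

In LMYY's model, the value of the fully trained AI caps the payment of every consumer who does not buy from a creator. The cap survives exit, opting out, and randomization, and it is reached at the optimal prices. This is why one inequality can replace a classification of demand. The argument relies on all consumers valuing the fully trained AI equally. If their valuations differed, a single AI price would generally not reach the corresponding cap.

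## References

Achim P (2026) Learning to compete: Intellectual property and generative AI. arXiv:2612.15389.

Anderson SP, Celik L (2020) Opaque selling. *Information Economics and Policy* 52:100869.

Balestrieri F, Izmalkov S, Leão J (2021) The market for surprises: Selling substitute goods through lotteries. *Journal of the European Economic Association* 19(1):509–535.

Chaimanowong W (2026) Content platform GenAI regulation via compensation. arXiv:2604.06194.

Dai Y, Farboodi M, Golrezaei N, Shahshahani S (2026) Market design for AI: Beyond the copyright binary. arXiv:2606.12260.

Fay S, Xie J (2008) Probabilistic goods: A creative way of selling products and services. *Marketing Science* 27(4):674–690.

Luo L, Manzoor E, Yang N, Yao F (2026) Paying creators for training data can increase AI displacement. arXiv:2611.20204.

Nash J (1951) Non-cooperative games. *Annals of Mathematics* 54(2):286–295.

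Vives X (1990) Nash equilibrium with strategic complementarities. *Journal of Mathematical Economics* 19(3):305–321.

## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $q_L,\ q_H,\ t$ | Creators' qualities and their sum |
| $b,\ z$ | Base AI quality; value of the AI trained on both creators |
| $\alpha,\ \phi$ | Creators' revenue share; participation cost per unit of quality |
| $P,\ P_{AI}$ | Prices of human and AI content |
| $D,\ V_j$ | Total human sales; receipts of creator $j$ |
| $p=(q_L+s)/2$ | Larger root of $\alpha P(q_L-P)=\phi q_L$ |
| $d$ | $(q_H-z)^+/2$ |

## Appendix B: Proofs

**Proof strategy.** By Nash's theorem, an allowed play exists at every price pair. In each regime we find a nonempty set of price pairs on which all allowed plays give the same profit, and outside which they all give less. It follows that equilibria exist and that their price pairs are exactly this set.

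### B.1 Proof of Lemmas 1 and 2

*Lemma 1.* Buyers obtain nonnegative utility. A buyer from $j$ therefore lies within distance $q_j-P$ of $x_j$, and an AI buyer at $x$ pays $P_{AI}\le v(x)\le z$. Since $D_{AI}\le1-D$, both bounds follow. If $P_{AI}D_{AI}=z(1-D)>0$, then the AI has a buyer and $P_{AI}\ge z$. For that buyer $P_{AI}=v(x)=z$, so the profile is full by Eq. (1). ∎

*Lemma 2.* The AI gives everyone zero utility under the full profile and negative utility otherwise. The two end intervals on which the creators' content gives nonnegative utility have total length

$$
(q_L-P)^++(q_H-P)^+=\max\{0,\ q_H-P,\ t-2P\}.\tag{5}
$$

This is below one because $t-2P\le t/2<1$, so the intervals are disjoint. By the tie rules, each participant sells to her whole interval, and the other consumers buy the AI exactly when the profile is full. ∎

### B.2 Proof of Proposition 1

*Step 1 (Play at the stated prices).* At $(p,z)$, Lemma 2 shows that a participant $j$ receives $\alpha p(q_j-p)$ whatever her rival does. Per unit of quality this is $\alpha p(1-p/q_j)$, which equals $\phi$ for $L$ and exceeds $\phi$ for $H$. By Assumption 2, the only allowed play is that both stay. Lemma 2 then gives the stated demands and profit. Every consumer buys, and $z>p\ge t/4>q_H^2/4$, so

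$$
\pi^{NC}\ge(1-\alpha)p>(1-\alpha)q_H^2/4.\tag{6}
$$

*Step 2 (Allowed plays are pure).* Fix any prices. When a participant's rival exits, one competing product disappears and $v$ falls everywhere, so her sales do not fall. Each best reply $\beta_j:\{0,1\}\to\{0,1\}$, with $1$ meaning "stay" and ties resolved by Assumption 2, is thus nonincreasing. The nondecreasing map $\beta_L\circ\beta_H$ has a fixed point $e$, and $(e,\beta_H(e))$ is a pure equilibrium satisfying Assumption 2. Hence every allowed play is pure. In such a play each participant covers her cost, so she has positive sales.

*Step 3 (Someone exits).* If both creators exit, then $v\le0$ and profit is zero. If only $k$ stays, the utility difference between her content and the AI does not depend on $x$, by Eq. (1). She has buyers and wins ties, so the AI has none. Profit is then at most $(1-\alpha)P(q_k-P)\le(1-\alpha)q_H^2/4$, which is below $\pi^{NC}$ by Eq. (6).

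*Step 4 (Both stay).* Participation and Lemma 1 give $\phi q_L\le\alpha PD_L\le\alpha P(q_L-P)$. Therefore

$$
P\le p\qquad\text{and}\qquad D_L\ge\frac{\phi q_L}{\alpha p}=q_L-p .
$$

The AI and the outside option offer utilities independent of $x$. The creators' buyers thus form the intervals $[0,D_L]$ and $[1-D_H,1]$, up to endpoints. Maximized utility is continuous in $x$ and constant on the possibly empty gap between them. So the two marginal buyers are equally well off: $q_L-P-D_L=q_H-P-D_H$. This gives $D_H\ge q_H-p$, and hence $D\ge t-2p$. By Lemma 1,

$$
\pi\le z-\bigl[z-(1-\alpha)P\bigr]D\le z-\bigl[z-(1-\alpha)p\bigr](t-2p)=\pi^{NC}.\tag{7}
$$

All factors are positive, so equality requires $P=p$ and $D=t-2p<1$. Lemma 1 then forces $P_{AI}=z$. Thus $(p,z)$ is the unique equilibrium price pair.

Finally, a rise in $\phi$ lowers $p$ and so raises both positive factors in Eq. (4). Since $p$ does not depend on $b$, the derivative of Eq. (4) in $b$ is $1-(t-2p)=D_{AI}^{NC}$. ∎

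### B.3 Proof of Proposition 2 and Corollaries 1 and 2

*Step 1 (Profit bound).* At every price pair and under every profile,

$$
\frac{\pi}{1-\alpha}\le z+(P-z)D\le z+d^2.\tag{8}
$$

The first inequality is Lemma 1. The second is immediate if $P\le z$. If $P>z$, then $P>q_L$ and $L$ sells nothing, so $(P-z)D\le(P-z)(q_H-P)^+\le d^2$.

*Step 2 (Equality).* Suppose both inequalities in Eq. (8) are equalities. If $z<q_H$, then $d>0$, which forces $P=(q_H+z)/2$ and $D=d$. If $z\ge q_H$, then $D=0$, because $D>0$ would give $P<q_H\le z$ and $(P-z)D<0$. In either case $D<1$, so Lemma 1 gives $P_{AI}=z$ and the full profile. In the second case we also have $P\ge q_H$, since otherwise consumers near $1$ would buy from $H$.

Hence, outside the stated price pairs, every profile gives profit below $(1-\alpha)(z+d^2)$. So does every mixture of the finitely many profiles.

*Step 3 (Play at the stated prices).* Here $P>q_L>t/4$, so Lemma 2 applies. The full profile gives the stated demands and attains the bound. As $z>q_L$ and $d<1/2$, Eq. (3) shows that each creator's AI payment exceeds her cost:

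$$
\frac{\alpha z(1-d)}{2}>\frac{\alpha q_L}{4}\ge\phi>\phi q_j.\tag{9}
$$

Under any other profile she either exits or has the same sales and no AI payment. Each creator thus strictly prefers the full profile to every other. It is therefore a Nash equilibrium that satisfies Assumption 2 and Pareto dominates all others, so it is the only allowed play. ∎

*Corollary 1.* In both regimes $D_j=(q_j-P)^+$ and $D_{AI}=1-D$. The inequalities follow from $P^{NC}<q_L<P^C$. ∎

*Corollary 2.* Net payoffs are positive by Eq. (9). We have $V_L^C=\alpha z(1-d)/2$, where $z$ strictly increases and $d$ weakly decreases in $b$. If $d=0$, each creator receives only the AI payment $\alpha z/2$. ∎

### B.4 Proof of Proposition 3

*Step 1 (Creators).* Receipts under NC do not depend on $b$. For $L$, the claim follows from $V_L^{NC}=\phi q_L$ and Corollary 2. For $H$, we have $V_H^{NC}=\alpha p(q_H-p)\le\alpha q_H^2/4$, whereas

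$$
V_H^C=\begin{cases}\alpha\bigl[q_H^2+(2-q_H)z\bigr]/4 & \text{if } z\le q_H,\\ \alpha z/2 & \text{if } z\ge q_H.\end{cases}
$$

This exceeds $\alpha q_H^2/4$ and strictly increases in $z$.

*Step 2 (Consumers).* In both equilibria, AI buyers get zero, and a buyer from $j$ gets $D_j-|x-x_j|$. Consumer surplus is thus $(D_L^2+D_H^2)/2$, which is lower under C by Corollary 1. It is independent of $b$ under NC and equals $d^2/2$ under C, which gives the remaining claims.

*Step 3 (Total surplus).* Payments cancel, so total surplus in either equilibrium is

$$
z-\phi t+\sum_j\Bigl[(q_j-z)D_j-\tfrac12D_j^2\Bigr].
$$

Under C the sum is $3d^2/2$. Under NC, the identities $D_H-D_L=q_H-q_L$ and $z=b+t/2$ reduce it to $-D_H^{NC}D_L^{NC}-bD^{NC}$. The gain from compensation is therefore

$$
D_H^{NC}D_L^{NC}+bD^{NC}+\tfrac32d^2>0.
$$

Its derivative in $b$ is $D^{NC}-3d/2$, which is positive because $D^{NC}>q_H-q_L>2d$. ∎

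### B.5 Proof of Propositions 4 and 5

*Proposition 4.* In characterizing the equilibrium, Appendix B.2 uses $z>q_L$ only for Eqs. (6) and (7), which we now replace. Let

$$
f(y)=z(1-y)+(1-\alpha)y(t-y)/2 .
$$

Then $f(t-2p)=\pi^{NC}$, and the hypothesis on $z$ says that $f'(t-2p)<0$. By concavity, $f$ strictly decreases for $y\ge t-2p$.

If both creators stay, then $D\ge t-2p$ as before, and $P\le(t-D)/2$ by Lemma 1 because both sell. Hence $\pi\le f(D)\le\pi^{NC}$. Equality forces $D=t-2p$, $P=p$, and $P_{AI}=z$. This replaces Eq. (7).

Also $t-2p\le t/2<1$, so

$$
\pi^{NC}\ge f(t/2)>(1-\alpha)t^2/8>(1-\alpha)q_H^2/4,
$$

where the last inequality is equivalent to $q_H/q_L<1+\sqrt2$. This replaces Eq. (6). ∎

*Proposition 5.* If $z\ge q_H$, Appendix B.3 applies unchanged. Let $z<q_H$. Lemma 1 still gives $\pi/(1-\alpha)\le z+(P-z)D$. The last term is nonpositive for $P\le z$. For $P>z$, the identity in Eq. (5) gives

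$$
(P-z)D\le\max\{0,\ (P-z)(q_H-P),\ (P-z)(t-2P)\}.
$$

The first parabola peaks at $(q_H+z)/2$, with height $(q_H-z)^2/4>0$. The second is positive for some $P>z$ only if $z<t/2$, and it then peaks at $t/4+z/2$, with height $(t/2-z)^2/2$. The two heights are ranked by the sign of

$$
q_H-z-\sqrt2\,(t/2-z)=(\sqrt2-1)(z-z_C).
$$

Both peak prices exceed $t/4$. At a highest peak, Lemma 2 shows that the full profile with $P_{AI}=z$ attains the bound. Conversely, attaining it requires such a price. There $D<1$ by Lemma 1 and Eq. (5), so Lemma 1 forces $P_{AI}=z$ and the full profile.

If both net payoffs are positive at the maximizing pairs, each creator strictly prefers the full profile to every other there, as in Step 3 of Appendix B.3. It is then the only allowed play at those pairs, which proves the last claim. ∎
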